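# Nowhere Analytic Information Rates of Memoryless Deletion–Substitution Channels

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a multinomial process of editing operations, namely substitutions and deletions over finite alphabets with at least two letters each. Only the input string and the output string are observed. For an ordinary hidden Markov chain, a positive lower bound on the transition probabilities makes the entropy rate analytic. We prove that this fails throughout the simplex for the editing process: its information rate and its entropy rate are analytic at no strictly positive probability vector. Both are nevertheless infinitely differentiable, and of Gevrey class 2, at every strictly positive vector whose matrix of substitution probabilities has rank at least two.

For a Bernoulli($s$) input, deletion probability $d$ and crossover probability $\varepsilon$, where $0<s,d<1$ and $0<\varepsilon<1/2$, the information rate is analytic in $(s,d)$ for each $\varepsilon$. For almost every $(s,d)$ it is nowhere analytic in $\varepsilon$. The proof transports a supposed analyticity to deletion probability zero and then to negative input probabilities, where it conflicts with a gap theorem.

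## 1 Introduction

Let $\mathcal A$ and $\mathcal B$ be finite alphabets, each containing the letters $0$ and $1$. We consider a multinomial process with $N=|\mathcal A|(|\mathcal B|+1)$ events. The *substitution* of $a\in\mathcal A$ by $b\in\mathcal B$ has probability $p_{ab}$, and the *deletion* of $a$ has probability $p_{a-}$. After $n$ independent trials, the letters $a$ form an input string $X$ of length $n$, and the letters $b$ form an output string $Y$. The positions of the deletions are not recorded. Our subject is the dependence on $p$ of the information rate

$$I(p):=\lim_{n\to\infty}\frac1n I(X;Y). \tag{1}$$

Up to an elementary analytic term, $-I(p)$ is the entropy rate of $(X,Y)$. Equivalently, $I(p)$ is such a term plus the limiting expected log-likelihood per trial at the true parameter.

Models of this kind are used for learning string edit distances [12]. To keep the EM algorithm numerically stable, Wirsching and Fischer [14] require all estimated probabilities to be at least a threshold $m>0$, and they develop estimators obeying this constraint from observed counts. This raises the question of how regular the model is on the constrained simplex when the operations are hidden.

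For ordinary hidden Markov chains the answer is as good as possible. By a theorem of Han and Marcus [7], the entropy rate of a function of a finite Markov chain is analytic wherever the transition matrix is strictly positive. We show that a hidden alignment leads to a different answer.

(i) $I$ is infinitely differentiable, and of Gevrey class 2, on the set of strictly positive $p$ for which the matrix $(p_{ab})$ has rank at least two (theorem 4).

(ii) $I$ is analytic at no strictly positive $p$ (theorem 9). In particular, no threshold $m<1/N$ restores analyticity.

(iii) Let independent Bernoulli($s$) bits be deleted with probability $d$ and otherwise flipped with probability $\varepsilon$, where $0<s,d<1$ and $0<\varepsilon<1/2$. Then $I$ is analytic in $(s,d)$ for every $\varepsilon$, and nowhere analytic in $\varepsilon$ for almost every $(s,d)$ (theorem 10).

Earlier work on these rates concerns existence, bounds, and behavior at the boundary of the parameter set. Arribas-Gil, Gassiat and Matias [1] establish the existence of limiting log-likelihoods for pair hidden Markov models. Kanoria and Montanari [9] obtain expansions for the binary deletion channel as $d\to0$. Jeong and Pernice [8] show that uniform inputs achieve a positive rate on that channel for every $d<1$, and [2] finds cubic rates as $d\to1$, with substitution noise allowed. We know of no earlier result deciding smoothness or analyticity throughout the interior.

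Several ideas below have predecessors. Correlations of block sums were used for unaligned strings by Daskalakis and Roch [3], and blockwise alignment tests occur in [8]. Deducing smoothness from the meeting of two independent paths is the method of Giacomin and Toninelli [4] for disordered polymers; Gevrey bounds in that setting are in [5]. Analyticity in the probabilities of a random product with fixed factors was proved by Peres [10]. Statement (ii) resembles the singularities found by Griffiths [6] in diluted ferromagnets, although here all weights are positive.

In sections 2 to 4 we write $I$ as an exponentially convergent series and prove (i). The series is analytic along those changes of $p$ which leave the posterior distribution of the alignment unchanged. Hence analyticity in the remaining directions, if it held anywhere, could be transported to a binary model with a single deletion. This model is described by a difference equation in section 5, and shown not to be analytic in section 6. Section 7 draws the conclusions. Two function-theoretic tools are proved in the appendices.

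Insertions are not treated. We also do not identify the exceptional null set in (iii), so the dependence on $\varepsilon$ at the single value $s=1/2$ remains open.

## 2 The Entropy of the Alignment

We call the trials *sites*, and put $d:=\sum_a p_{a-}$ and $\rho:=1-d$. An *alignment* of $(X,Y)$ is a sequence $0=M_0,M_1,\dots,M_n=|Y|$ with increments $B_i=M_i-M_{i-1}\in\{0,1\}$. In the true alignment, $M_i$ counts the substitutions among the first $i$ sites.

The triple $(X,Y,M)$ is equivalent to the sequence of operations. Thus $H(X,Y)=nH(p)-A_n$, where $A_n:=H(M\mid X,Y)$. The letters of $X$ are i.i.d., and so are those of $Y$ given $M$. Therefore

$$I(p)=H(X_1)+\rho H(Y_1)-H(p)+A,\qquad A:=\lim_{n\to\infty}\frac{A_n}{n}. \tag{2}$$

The first three terms are analytic for positive $p$, so only $A$ has to be studied.

We use the redundant parametrization

$$p_{a-}=\frac{\delta\lambda_a}{\mathcal N},\qquad p_{ab}=\frac{\lambda_aW_{ab}\,\mu_b}{\mathcal N},\qquad \theta:=(\delta,\lambda,\mu), \tag{3}$$

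where $\mathcal N=\mathcal N(\theta,W)$ is the sum of the numerators. We call $(\theta,W)$ *admissible* if $\theta\ge0$, all $W_{ab}>0$, and the matrix $(\lambda_aW_{ab}\mu_b)$ has rank at least two. Coordinates of $\theta$ may vanish. The posterior distribution of the alignment given $(X,Y)$ is

$$\Pi(M)\ \propto\prod_{i:\,B_i=1}W_{X_i,\,Y_{M_i}}, \tag{4}$$

and it does not involve $\theta$.

Let $Z_{i,j}$ be the reciprocal of the posterior probability of the true alignment in the experiment consisting of the sites $i,\dots,j$ only. For an empty range put $Z_{i,j}=1$. Then $A_n=E\log Z_{1,n}$. For $n\ge2$, formula (4) gives

$$\varphi_n:=\log\frac{Z_{1,n}\,Z_{2,n-1}}{Z_{2,n}\,Z_{1,n-1}}=\log\frac{\Pi(B_1,B_n)}{\Pi(B_1)\,\Pi(B_n)},$$

where the marginals of $\Pi$ are evaluated at the true increments. So $w_n:=E\varphi_n=A_n-2A_{n-1}+A_{n-2}$ is a conditional mutual information, and is non-negative. Since $A_0=A_1=0$ and $A_n\le n\log2$, the limit in (2) exists, and

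$$A=\sum_{n\ge2}w_n. \tag{5}$$

Let $M$ be the true alignment, and let $M'$ be a conditionally independent sample from $\Pi$. We say that they *meet* if $M_i=M_i'$ for some $0<i<n$.

**Lemma 1** $\ E|\varphi_n|\le4\,P(M\text{ and }M'\text{ do not meet})^{1/2}$.

*Proof:* Condition on $(X,Y)$, and let $\Delta$ be the conditional probability of not meeting. Exchanging the two alignments after their first meeting preserves $\Pi\otimes\Pi$, fixes $B_1$, and interchanges $B_n$ and $B_n'$. Hence, for $u,v\in\{0,1\}$, the numbers

$$\alpha=\Pi(B_1=u,B_n=v),\qquad\beta=\Pi(B_1=u)\,\Pi(B_n=v)$$

satisfy $|\alpha-\beta|\le\Delta$. Also $\beta\ge\alpha^2$.

If $\alpha\le\beta$, then $\alpha\log(\beta/\alpha)\le\Delta\le\sqrt\Delta$. If $\alpha>\beta$, the inequality $\log(1+x)\le\sqrt x$ gives $\alpha\log(\alpha/\beta)\le\alpha\sqrt{\Delta/\beta}\le\sqrt\Delta$. Now sum over $u,v$ and apply Jensen's inequality. ∎

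## 3 The Meeting of Two Posterior Alignments

**Lemma 2** *For every compact set of admissible parameters there are $c,C>0$ such that, on this set,*

$$P(M\text{ and }M'\text{ do not meet})\le Ce^{-cn}.$$

*Proof:* All constants are uniform on the compact set, and we may assume that $n$ is large.

**Rare deletions.** Condition on $M$, and suppose that it has $k$ deletions. Fix an alignment $M'$ which does not meet $M$. Let $\pi(j)$ and $\pi'(j)$ be the sites which $M$ and $M'$ assign to the $j$-th output letter. Then $\pi(j)\ne\pi'(j)$ for every $j$.

Write $W_{ab}\mu_b=r_a\mathsf W(b|a)$ with a stochastic matrix $\mathsf W$. In the ratio $\Pi(M')/\Pi(M)$, all but at most $2k$ of the factors $r_a$ cancel. Since $\Pi(M')\le(\Pi(M')/\Pi(M))^{1/2}$, we get

$$E[\Pi(M')\mid X,M]\le C^k\prod_j\sum_b\sqrt{\mathsf W(b|X_{\pi(j)})\,\mathsf W(b|X_{\pi'(j)})}.$$

Each factor is at most 1. At least $n-2k$ of the pairs $\{\pi(j),\pi'(j)\}$ consist of undeleted sites. Each pair intersects at most two others, so we can select $(n-2k)/3$ disjoint pairs of this kind. Their factors are independent, and by the rank condition their means are at most some $\beta<1$.

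The probability of not meeting is therefore at most

$$P(k>\eta n)+\max_{k\le\eta n}\binom nkC^k\beta^{(n-2k)/3}.$$

For small $\eta$ the second term decays exponentially. So does the first if $d\le\eta/2$. It remains to treat $d_0\le d\le1-d_0$ for a fixed $d_0>0$.

**A correlation test.** By the rank condition, there is a function $G$ with $EG(Y_1)=0$ for which $F_0(a):=\sum_bp_{ab}G(b)$ is not identically zero. Put $F:=F_0-EF_0(X_1)$. Then

$$\kappa:=\sum_{a,b}p_{ab}F(a)G(b)=\sum_aF_0(a)^2>0.$$

By compactness we may keep $F,G$ bounded and $\kappa$ bounded away from zero. For an integer $r$ put $L=r^3$, and for strings $u,v$ define

$$\Gamma(u,v):=\frac1L\sum_{k=1}^rU_kV_k,\qquad U_k:=\sum_{(k-1)r^2<i\le kr^2}F(u_i),\qquad V_k:=\sum_{\rho(k-1)r^2<j\le\rho kr^2}G(v_j).$$

Extend the process to infinitely many sites. If $Y^*$ is an independent copy of the output, the Marcinkiewicz–Zygmund inequality gives $\|\Gamma(X,Y^*)\|_q=O(r^{-1/2})$ for each fixed $q$.

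For the true output, let $V_k'$ be the sum of $G$ over the letters produced by the sites in $((k-1)r^2,kr^2]$. The variables $U_kV_k'/r^2$ are i.i.d., with mean $\kappa$ and bounded moments of every order. The infinite output is i.i.d. and independent of $M$, and $\|M_i-\rho i\|_q=O(L^{1/2})$ for $i\le L$. Hence $\|V_k-V_k'\|_q=O(L^{1/4})$. As $\|U_k\|_q=O(r)$, Hölder's inequality yields $\|\Gamma(X,Y)-\kappa\|_q=O(r^{-1/4})$. Taking $q=16$, we obtain

$$P\big(\Gamma(X,Y)\le\kappa/2\big)+P\big(\Gamma(X,Y^*)>\kappa/2\big)=o(1/L). \tag{6}$$

**Closeness.** Put $Q=\lceil4/d_0\rceil$ and, from now on, $\eta=1/(24Q)$. Divide the first $n$ sites into $\nu=\lfloor n/2L\rfloor$ consecutive blocks $(i,i+2L]$ and a remainder. Call a block *regular for $M$* if

$$|M_{i+2L}-M_i-2\rho L|\le d_0L\quad\text{and}\quad\Gamma(X_{i+1}X_{i+2}\dots,\ Y_{M_i+1}Y_{M_i+2}\dots)>\kappa/2.$$

The first condition implies that the block produces at least $\rho L$ letters. So regularity depends only on the sites of the block. For large $L$, (6) and Hoeffding's inequality show that at most $\eta\nu$ blocks are irregular, except with exponentially small probability. The same holds for $M'$, because $(X,Y,M')$ has the law of $(X,Y,M)$.

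Call a block *distant* if it is regular for $M'$ and $|M_i'-M_i|>2L$. For such a block, let $i'$ be the first index with $M_{i'}=M_i'$. Then $|i-i'|>2L$, and the following event $\mathcal E(i,i')$ occurs: either the sites in $(i',i'+2L]$ produce fewer than $\rho L$ letters, or $\Gamma$ exceeds $\kappa/2$ on the input following site $i$ and the output produced after site $i'$.

For deterministic $i,i'$ with $|i-i'|>2L$, this event depends only on two disjoint intervals of length $2L$. By (6) its probability is $o(1/L)$.

The indices $i'$ of the distant blocks increase with $i$ and are at least $\rho L$ apart. Thus the pair of intervals belonging to one distant block intersects at most $20/\rho$ such pairs, itself included. If there are $\eta\nu$ distant blocks, we can select $h=\lceil\eta\rho\nu/20\rceil$ of them with disjoint intervals. There are at most

$$\binom\nu h\binom{n+1}h\le(CL)^h$$

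choices for their indices, with $C$ independent of $L$. For each choice the events $\mathcal E(i,i')$ are independent. We now fix $L$ so large that the union bound is at most $2^{-h}$.

Thus, except with exponentially small probability, all but $3\eta\nu$ blocks are regular for both alignments and not distant. We call these blocks *good*.

**Meeting.** Combine the blocks into groups of $2Q$. Call a group with left end $i$, midpoint $j$ and right end $l$ *favorable* if both $M_j-M_i'$ and $M_l'-M_j$ lie in $[0,2QL]$.

A group of good blocks is favorable. Indeed, the increment of $M$ on each half lies in $[4L,2QL-4L]$, and $|M-M'|\le4L$ at both ends. So there are at least $\nu/(4Q)$ favorable groups, except with exponentially small probability.

Condition on $X,Y,M$ and on the values of $M'$ at the ends of the groups. This determines which groups are favorable. By (4), the pieces of $M'$ in different groups are now independent. Every piece with the prescribed end values has probability at least

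$$c_1:=\Big(\frac{\min W}{2\max W}\Big)^{4QL}.$$

In a favorable group, one such piece passes through $(j,M_j)$. With $\nu/(4Q)$ favorable groups, the conditional probability of not meeting is thus at most $(1-c_1)^{\nu/(4Q)}$. ∎

## 4 Smoothness of the Information Rate

**Lemma 3** *Let $(\theta_0,W_0)$ be admissible. There are $\eta,c,C>0$ such that each $w_n$ extends holomorphically to the set*

$$|\theta-\theta_0|<\eta,\qquad|\operatorname{Re}W-W_0|<\eta,\qquad|\operatorname{Im}W|<\eta/n,$$

*and satisfies $|w_n|\le Ce^{-cn}$ there. In particular, for complex $\theta$ near $\theta_0$ and real $W$ near $W_0$, the series (5) converges uniformly. Its sum is jointly continuous, and holomorphic in $\theta$.*

*Proof:* We have $w_n=\sum_\omega P_{\theta,W}(\omega)\,\varphi_n(\omega,W)$, where $\omega$ runs through the $N^n$ sequences of operations. This formula defines the extension. In this proof, $o(1)$ refers to $\eta\to0$.

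First let $W$ be real, with $|W-W_0|\le2\eta$. Let $\theta^*$ be the vector of moduli of the coordinates of $\theta$. Then $(\theta^*,W)$ lies in a fixed compact admissible set, and

$$|P_{\theta,W}(\omega)|=\Big(\frac{\mathcal N(\theta^*,W)}{|\mathcal N(\theta,W)|}\Big)^nP_{\theta^*,W}(\omega)\le e^{o(1)n}P_{\theta^*,W}(\omega).$$

Lemmas 1 and 2 give $|w_n|\le Ce^{(o(1)-c_1)n}$, with $c_1>0$ independent of $\eta$.

Next allow $|\operatorname{Im}W|\le2\eta/n$. The function $\varphi_n$ is a signed sum of boundedly many logarithms of polynomials in $W$. These polynomials have degree at most $n$, and each is a sum of at most $2^n$ monomials with coefficient 1. For small $\eta$ each monomial has argument in $[-1,1]$. So the logarithms are holomorphic and $O(n)$. Since $\sum_\omega|P_{\theta,W}(\omega)|\le e^{o(1)n}$, we get $|w_n|\le Cne^{o(1)n}$.

Finally, apply the two-constants theorem (appendix A) to $\zeta\mapsto w_n(\theta,\operatorname{Re}W+\zeta\operatorname{Im}W)$ on the upper half of the disk $|\zeta|\le2$, at the point $\zeta=i$. The first bound holds on the diameter and the second on the arc. For small $\eta$ this proves the assertion. ∎

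**Theorem 4** *On the set of strictly positive probability vectors with $\operatorname{rank}(p_{ab})\ge2$, the function $I$ is infinitely differentiable. On each compact subset, its derivatives of order $k$ are bounded by $C^{k+1}(k!)^2$.*

*Proof:* Take $\delta=1$, $\mu_b=1$, $\lambda_a=p_{a-}$ and $W_{ab}=p_{ab}/p_{a-}$. By lemma 3, $w_n$ is holomorphic in $p$ and bounded by $Ce^{-cn}$ on a complex polydisk of radius $c/n$ about each point of the compact subset. Cauchy's estimates bound its derivatives of order $k$ by $Ck!\,(n/c)^ke^{-cn}$. Sum over $n$ and use (2). ∎

## 5 A Binary Example

Let $\mathcal A=\mathcal B=\{0,1\}$. For $0<s,z<1$ and $g>0$ take

$$W=\begin{pmatrix}1&z\\ z/g&1/g\end{pmatrix},\qquad\lambda=(1-s,\ gs),\qquad\mu=(1,1). \tag{7}$$

At an undeleted site the input is Bernoulli($s$), and it is flipped with probability $\varepsilon=z/(1+z)$. For $g=1$ this is the channel of statement (iii), with $d=\delta/(1+z+\delta)$. We consider the coefficient

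$$f(s,z,g):=(1+z)\,\frac{\partial A}{\partial\delta}\Big|_{\delta=0},\qquad f(s,z):=f(s,z,1).$$

Let $(X_i,\tilde Y_i)$, $i\in\mathbb Z$, be independent input–output pairs of undeleted sites. Put $S_0=0$, and for $j>0$ put

$$S_{\pm j}:=\sum_{i=1}^j\Big(\mathbf 1\{X_{\pm(i-1)}\ne\tilde Y_{\pm i}\}-\mathbf 1\{X_{\pm i}\ne\tilde Y_{\pm i}\}\Big).$$

Thus $S_j$ is the change in the number of mismatches when a single deletion is moved from site $0$ to site $j$. Each summand vanishes unless the input letter changes. At a change it equals $+1$ with probability $1/(1+z)$, and $-1$ otherwise.

Each change contributes the factor $2\sqrt z/(1+z)<1$ to $E[z^{S_j/2}\mid X]$. Hence $Ez^{S_j/2}$ decays exponentially in $|j|$, locally uniformly in $z$. In particular, $R:=\sum_{j\ge0}z^{S_j}$ has a finite moment of order $1/2$.

**Lemma 5** *We have*

$$f(s,z,g)=E\Big[g^{X_0}\Big(\log\sum_{j\in\mathbb Z}g^{X_j}z^{S_j}-X_0\log g\Big)\Big]. \tag{8}$$

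*The right side is holomorphic in $g$ for $\operatorname{Re}g>0$, and jointly continuous in $(g,z)$. If $U$ is uniform on $[0,1]$ and independent of $R$, then*

$$f(s,z)=1+E\log(R-U). \tag{9}$$

*Proof:* The numbers $A_n/n$ are Cesàro means of the partial sums of (5). By lemma 3, their derivatives at $\delta=0$ converge to that of $A$.

Without deletions, $Z_{1,n}=1$. So only sequences with exactly one deletion contribute to the derivative of $A_n$. By (3) and (4), a deletion at site $i$ contributes $(1+z)^{-1}$ times the expectation in (8), with $j$ restricted to $1-i\le j\le n-i$. Averaging over $i$ and using monotone convergence gives (8).

For $\operatorname{Re}g>0$, the sum in (8) and its truncations have real part at least $\min(1,\operatorname{Re}g)$. Together with the decay of $Ez^{S_j/2}$, this shows that the truncated expectations converge locally uniformly in $(g,z)$. Holomorphy and continuity follow.

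Now let $g=1$, and delete one site $i$ chosen uniformly from $\{1,\dots,n\}$. Its posterior distribution is $\Pi$. Consequently the randomized upper tail probability

$$\Pi(\{i,\dots,n\})-U\,\Pi(\{i\})=\frac{\sum_{j=0}^{n-i}z^{S_j}-U}{Z_{1,n}}$$

is uniform on $[0,1]$, where $S$ is now centered at $i$. Its logarithm has mean $-1$. Letting $n\to\infty$ gives (9). ∎

Put $\phi_c(t):=E[e^{-tR}\mid X_0=c]$, and read indices modulo 2 in $\phi_c$ and in

$$\Lambda_0:=\frac{1+z}{s},\qquad\Lambda_1:=\frac{1+z}{1-s}.$$

Conditioning on the first step gives

$$\big(1+z+\Lambda_c(e^t-1)\big)\phi_c(t)=\phi_{c+1}(zt)+z\,\phi_{c+1}(t/z).$$

For $c\in\{0,1\}$ and $k\in\mathbb Z$, set

$$t_k:=tz^{-k},\qquad V_k=V_k^{(c)}:=\Lambda_{c+k}(e^{t_k}-1).$$

Then $u_k=u_k^{(c)}:=\phi_{c+k}(t_k)$ is a bounded solution of

$$u_{k-1}+zu_{k+1}=(1+z+V_k)\,u_k, \tag{10}$$

and it tends to 1 as $k\to-\infty$. An equivalent form of (10) is

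$$z^k(u_{k-1}-u_k)-z^{k+1}(u_k-u_{k+1})=z^kV_ku_k. \tag{11}$$

Insert $\log y=\int_0^\infty(e^{-t}-e^{-ty})\,dt/t$ into (9), and use $Ee^{tU}=(e^t-1)/t$. Fubini's theorem applies because $E|\log(R-U)|<\infty$. Folding the integral onto one multiplicative period, we obtain, for any $\tau>0$,

$$f(s,z)=1+\int_{\tau\sqrt z}^{\tau/\sqrt z}\Sigma(s,t,z)\,\frac{dt}t,\qquad
\Sigma:=\sum_{k\in\mathbb Z}\Big(e^{-t_k}-\frac{s(1-s)}{(1+z)\,t_k}\sum_{c=0}^1V_k^{(c)}u_k^{(c)}\Big). \tag{12}$$

## 6 Continuation in the Input Probability

We now allow $s\in\mathbb C\setminus\{0,1\}$ and $\operatorname{Re}t>0$ in (10). Unless stated otherwise, $z$ remains real. For two solutions $u,v$, the Wronskian $z^k(u_{k-1}v_k-u_kv_{k-1})$ is independent of $k$.

**Behavior as $k\to+\infty$.** Here $|V_k|\to\infty$. Define finite continued fractions by

$$q^K_{K+1}:=0,\qquad q_k^K:=\frac1{1+z+V_k-zq^K_{k+1}}. \tag{13}$$

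If $|V_k|\ge5$ for all $k\ge k_0$, then $|q_k^K|\le1/2$ for these $k$, and

$$q_k^{K+1}-q_k^K=z\,q_k^{K+1}q_k^K\,\big(q_{k+1}^{K+1}-q_{k+1}^K\big). \tag{14}$$

So $q_k^K$ converges uniformly to a limit $q_k$. The relations $u_{k_0-1}=1$ and $u_k=q_ku_{k-1}$ for $k\ge k_0$ define a solution which decays at $+\infty$. Locally, it is holomorphic in $(s,t)$ and continuous in $(s,t,z)$. By the Wronskian, every solution bounded at $+\infty$ is a multiple of it.

**Behavior as $k\to-\infty$.** Here $V_k=O(z^{|k|})$. By (11), the quantity $|u_k|+\frac z{1-z}|u_k-u_{k+1}|$ grows by at most the factor $1+|V_k|/(1-z)$ when $k$ is replaced by $k-1$. So every solution is bounded at $-\infty$. Using (11) again, we get $u_{k-1}-u_k=O(|k|z^{|k|})$. Hence $u_k$ converges geometrically, and locally uniformly in the parameters, to a limit $u_{-\infty}$.

A particular solution $v$ is obtained by iterating the Volterra equation

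$$z^kv_k=1+\sum_{i<k}\frac{1-z^{k-i}}{1-z}\,V_i\,z^iv_i. \tag{15}$$

The iteration converges locally uniformly even for complex $z$ with $0<|z|<1$. So each $v_k$ is holomorphic in all three variables $s,t,z$. As $z^kv_k\to1$, every solution $u$ satisfies

$$z^k(u_{k-1}v_k-u_kv_{k-1})=(1-z)\,u_{-\infty}. \tag{16}$$

Wherever the decaying solution has $u_{-\infty}\ne0$, we define $u^{(c)}$ by normalizing it to $u_{-\infty}=1$. This agrees with section 5. Where this is possible for both values of $c$, the series $\Sigma$ converges locally uniformly. At $+\infty$ this holds because $V_ku_k$ is bounded. At $-\infty$ it holds because $s(1-s)(\Lambda_0+\Lambda_1)=1+z$.

**Lemma 6** *Formula (12) extends $f$ to all $s\in\mathbb C\setminus\big((-\infty,0]\cup[1,\infty)\big)$. The extension is holomorphic in $s$ and jointly continuous in $(s,z)$.*

*Proof:* We have to exclude $u_{-\infty}=0$ for the decaying solution when $t>0$. If this happened, $u$ would be a multiple of $v$ by (16). We could then multiply (11) by $\bar u_k$ and sum by parts, obtaining

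$$\sum_kz^k|u_k-u_{k-1}|^2+\sum_kz^kV_k|u_k|^2=0.$$

This has the form $\alpha+\beta/s+\beta'/(1-s)=0$ with $\alpha>0$ and $\beta,\beta'\ge0$, which is impossible for $0<s<1$. For non-real $s$, multiply by $s$. The imaginary parts of $s$ and $s/(1-s)$ have the same sign, so the equation is impossible again. ∎

Next we compute the jump of $f$ across a distant part of the negative axis. Fix $z_0\in(0,1)$ and a large $\tau$, and put

$$s_0:=-(1+z_0)e^\tau,\qquad\mathcal U:=\{s:\ |s/s_0-1|<1/10\}.$$

Let $z$ range over a short compact interval $J_0\subset(0,1)$ centered at $z_0$, on which $|z-z_0|\le10^{-3}$. Let $s\in\mathcal U$. Let $t$ lie either in the interval of integration in (12) or in the disk $|t-\tau|\le1$.

Then $|\Lambda_c|$ is of order $e^{-\tau}$. Moreover, $|t_{-1}|\le\tau\sqrt z$, and $\operatorname{Re}t_k\ge\tau/\sqrt z$ for $k\ge1$. Uniformly as $\tau\to\infty$, it follows that

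$$\sum_{k<0}|V_k|=o(1),\qquad q_k=o(1),\qquad q_k\Lambda_{c+k}e^{t_k}=1+o(1)\quad(k\ge1). \tag{17}$$

By (15), $v_0=1+o(1)$ and $zv_1=1+V_0v_0+o(1)$. Therefore

$$D^{(c)}(s,t,z):=z\Big(\frac{v_1}{v_0}-q_1\Big)=1+\Lambda_ce^t+o(1). \tag{18}$$

If $\tilde u$ is the decaying solution with $\tilde u_0=1$, then (16) with $k=1$ gives

$$u^{(c)}=\frac{1-z}{v_0D^{(c)}}\,\tilde u. \tag{19}$$

The function $D^{(1)}$ has no zero in the range considered, since $\operatorname{Re}(\Lambda_1e^t)>0$. On the other hand, $\Lambda_0e^t=-e^{t-\tau-\omega}$ with $|\omega|<1/5$. By Rouché's theorem, $D:=D^{(0)}$ has exactly one zero $t_*(s,z)$. It is simple and lies inside the disk. From now on, $V,v,q$ refer to $c=0$. Put

$$\varrho(s,z):=t^2v_0^2\,\frac{\partial D}{\partial t}\Big|_{t=t_*(s,z)}. \tag{20}$$

**Lemma 7** *For large $\tau$ and $z\in J_0$, the function $f$ can be continued to $\mathcal U$ from the upper half plane and from the lower half plane. Both continuations are jointly continuous in $(s,z)$, and their difference is*

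$$\pm2\pi i\,\frac{s(1-s)(1-z)^2}{(1+z)\,\varrho(s,z)}.$$

*Proof:* In (12), replace the segment $[\tau-1,\tau+1]$ by the upper or the lower semicircle. This gives two holomorphic functions of $s\in\mathcal U$, jointly continuous in $(s,z)$.

By the proof of lemma 6, $t_*$ is non-real when $s$ is non-real. Also $t_*(\bar s,z)=\overline{t_*(s,z)}$. Hence one of the two functions agrees with $f$ on the upper half of $\mathcal U$, and the other on the lower half. Their difference is $\pm2\pi i$ times the residue of $\Sigma/t$ at $t_*$.

At $t_*$ we have $\tilde u=v/v_0$, so $v$ decays at $+\infty$. Summing (11) gives $\sum_kz^kV_kv_k=z-1$. By (12) and (19), the residue is

$$-\frac{s(1-s)}{(1+z)\,t_*^2}\cdot\frac{1-z}{v_0^2\,\partial_tD}\cdot(z-1),$$

as asserted. ∎

A function is called analytic on a compact interval if it extends holomorphically to a neighborhood of that interval. All intervals are understood to have positive length.

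**Theorem 8** *Let $J\subset(0,1)$ be a compact interval. The set of $s\in(0,1)$ for which $f(s,\cdot)$ is analytic on $J$ has Lebesgue measure zero.*

*Proof:* Suppose not. Choose $J_0\subset J$ and a large $\tau$ as above. Apply lemma 11 of appendix A to the two continuations of $f$, on the domains

$$\{\pm\operatorname{Im}s>0\}\cup\{0<\operatorname{Re}s<1\}\cup\mathcal U.$$

By lemma 7, it follows that $\varrho$ extends holomorphically to a neighborhood of $\mathcal U\times J_0$ in $\mathbb C^2$. We will deduce a contradiction to lemma 12 of appendix B.

**Truncation.** Put $t=\tau$ and $z=e^{-\zeta}$, where $\zeta=x+iy$, and let $z_0=e^{-x_0}$. For a short interval $[x_1,x_2]$ about $x_0$ and large $K$, define

$$\Omega_K:=\{\zeta:\ x_1\le x\le x_2,\ |y|\le y_K\},\qquad y_K:=\frac\pi{2K}\big(1-e^{-Kx_1/2}\big). \tag{21}$$

These rectangles decrease with $K$. On $\Omega_K$, the quantity $\operatorname{Re}t_k=\tau e^{kx}\cos ky$ is log-concave in $k\in[1,K]$, and it is at least $\tau e^{x_1/2}$ at both ends. So this bound holds for all $1\le k\le K$.

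Consequently (17) and (18) hold on $\Omega_K$ for the truncated quantities $q_k^K$, $k\le K$, and

$$D^K:=z\,(v_1/v_0-q_1^K).$$

They hold uniformly in large $K$, and the estimates persist when $[x_1,x_2]$ is shortened. We fix $\tau$ large enough for the estimates below. Subsequent constants may depend on $\tau$.

We may assume $|D^K-(1-s_0/s)|\le1/200$ on $\mathcal U$. On the concentric disk of half the radius, Rouché's theorem gives a unique zero $s=\sigma_K(\zeta)$ of $D^K$. Cauchy's estimate gives $|s_0\,\partial_sD^K-1|\le1/2$ on this disk. So $\sigma_K$ is holomorphic, and on $\Omega_{K+1}$,

$$|\sigma_{K+1}-\sigma_K|\le C\,|e_K(\sigma_K)|,\qquad e_K:=q_1^{K+1}-q_1^K=z^K\prod_{k=1}^Kq_k^K\prod_{k=1}^{K+1}q_k^{K+1}. \tag{22}$$

The product formula follows from (14). With $T_K:=t_1+\dots+t_K$, it gives

$$\log|e_K|=-\operatorname{Re}(2T_K+t_{K+1})+O(K). \tag{23}$$

We also need derivatives with respect to $t$ at $t=\tau$. By (13), the numbers $\beta_k:=-(\tau/t_k)\,\partial_t\log q_k^K$ satisfy

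$$\beta_k=q_k^K\Lambda_ke^{t_k}+q_k^Kq_{k+1}^K\beta_{k+1},$$

where the last term is absent for $k=K$. Backward induction and (17) give $|\beta_k-1|\le1/2$. Hence $\partial_tq_1^K$ is uniformly bounded. By the product formula,

$$|\partial_t\log e_K|\le e^{CK}\ \text{ on }\Omega_{K+1},\qquad|\partial_t\log e_K|\ge\tfrac12e^{Kx}\ \text{ for real }\zeta. \tag{24}$$

**The remainders.** Since $|e_K|\le4^{-K}$, the zeros $\sigma_K(x)$ converge for real $x$ to a zero $\sigma(x)$ of $D(\cdot,\tau,e^{-x})$. Thus $t_*(\sigma(x),e^{-x})=\tau$.

For $K\ge K_0$ we have $|\sigma_K-\sigma_{K_0}|\le C4^{-K_0}$ on $\Omega_K$, and $\sigma_{K_0}$ is continuous. After shortening $[x_1,x_2]$, we can therefore keep $(\sigma_K(\zeta),e^{-\zeta})$ in any prescribed neighborhood of $(\sigma(x_0),z_0)$, for all large $K$ and all $\zeta\in\Omega_K$. Choose this neighborhood well inside a bidisk on which $\varrho$ is holomorphic and bounded, and define

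$$P_K(s,z):=\tau^2v_0^2\,\partial_tD^K-\varrho(s,z),\qquad\Psi_K(\zeta):=P_K(\sigma_K(\zeta),e^{-\zeta}).$$

The functions $\Psi_K$ are holomorphic and uniformly bounded on $\Omega_K$. For real $z$ we have $D^K\to D$ locally uniformly in $(s,t)$, so the derivatives converge as well. By (20), $\Psi_K(x)\to0$ for real $x$.

Cauchy's estimate shows that the $P_K$ are uniformly Lipschitz in $s$ on the chosen neighborhood. Using (22), we obtain on $\Omega_{K+1}$

$$\Psi_{K+1}-\Psi_K=e_K\cdot\big(-z\tau^2v_0^2\,\partial_t\log e_K+O(1)\big),$$

with the right side evaluated at $s=\sigma_K$. By (23) and (24),

$$\log|\Psi_{K+1}-\Psi_K|\le-\operatorname{Re}(2T_K+t_{K+1})+O(K),$$

and for real $\zeta$ the reverse inequality holds too.

For real $\zeta$, the first term dominates the series $\Psi_K=-\sum_{k\ge K}(\Psi_{k+1}-\Psi_k)$. Hence

$$\log|\Psi_K|=-2T_K-t_{K+1}+O(K)\qquad\text{on }[x_1,x_2].$$

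By lemma 12, no such sequence $\Psi_K$ exists. ∎

## 7 The Information Rate Revisited

**Theorem 9** *For any finite alphabets with at least two letters each, the information rate $I$ is real analytic at no strictly positive probability vector $p$. The same holds for the entropy rate of $(X,Y)$.*

*Proof:* Otherwise, by section 2, $A$ is analytic on a non-empty open subset of the simplex. This subset contains a vector with $p_{00}p_{11}\ne p_{01}p_{10}$. After interchanging two output letters if necessary, we have $p_{00}p_{11}>p_{01}p_{10}$.

Represent this vector by (3), with a strictly positive $\theta_0$. Rescale the first two columns of $W$, and compensate in $\mu$, so that the upper left block of $W$ has the form (7). Now vary $z$ and $g$, keeping the other entries of $W$ fixed. There are compact intervals $J$ and $J'$ such that $A$ is analytic in $z\in J$ whenever $g\in J'$ and $\theta$ is close to $\theta_0$.

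Fix $g\in J'$, $s\in(0,1)$ and $\delta\ge0$. Consider the segment from $\theta_0$ to

$$\theta_1:=\big(\delta,\ (1-s,gs,0,\dots,0),\ (1,1,0,\dots,0)\big).$$

All its points are admissible for every $z\in J$. By lemma 3, $A$ is holomorphic in the parameter of this segment on a complex neighborhood of $[0,1]$, and jointly continuous with $z\in J$. On an initial piece of the segment it is analytic in $z$. By lemma 11, it is analytic in $z\in J$ at $\theta_1$ as well. At $\theta_1$ the model is the binary example (7).

Next apply lemma 11 to the variable $\delta$, on a complex neighborhood of $[0,1]$, and differentiate at $\delta=0$. This shows that $f(s,\cdot,g)$ is analytic on $J$ for every $g\in J'$.

By lemma 5, we can apply lemma 11 a third time, to the variable $g$ in the right half plane. Hence $f(s,\cdot,1)$ is analytic on $J$. Since $s$ was arbitrary, this contradicts theorem 8. ∎

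**Theorem 10** *Let $I(s,d,\varepsilon)$ be the information rate for an i.i.d. Bernoulli($s$) input, deletion probability $d$, and crossover probability $\varepsilon$, on the domain $(0,1)^2\times(0,1/2)$.*

1. *$I$ is infinitely differentiable, and for each $\varepsilon$ it is real analytic in $(s,d)$.*
2. *For Lebesgue almost every $(s,d)$, the function $\varepsilon\mapsto I(s,d,\varepsilon)$ is analytic at no point of $(0,1/2)$. In particular, $I$ is jointly analytic at no point.*

*Proof:* Use (7) with $g=1$, $z=\varepsilon/(1-\varepsilon)$ and $\delta=(1+z)d/(1-d)$. The first assertion follows from theorem 4 and lemma 3.

For a compact interval $J\subset(0,1)$ with rational ends, let $E_J$ be the set of $(s,d)$ for which $A$ is analytic in $z\in J$. This is a Borel set, by the Chebyshev criterion in appendix A. Suppose that it has positive measure. By Fubini's theorem, its section at $s$ has positive measure for a set of $s$ of positive measure.

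For each such $s$, lemma 3 allows us to apply lemma 11 to the variable $d$, on a complex neighborhood of $[0,1)$. So $\partial_dA|_{d=0}=f(s,\cdot)$ is analytic on $J$, contrary to theorem 8. Hence every $E_J$ is null, and so is their countable union. ∎

## Appendix A

We use the two-constants theorem in the following form [11, sec. 4.3]. Let a subharmonic function on a bounded domain be at most $b$, with upper limits at most $a\le b$ on a Borel subset of the boundary. Then its value at a point is at most $\omega a+(1-\omega)b$, where $\omega$ is the harmonic measure of that subset seen from the point.

The next lemma is a special case of the cross theorem of Bernstein and Siciak [13]. We include the short proof.

**Lemma 11** *Let $G\subset\mathbb C$ be a domain and $J$ a compact interval. Let $F$ be continuous on $G\times J$ and holomorphic in the first variable. Suppose that $F(w,\cdot)$ is analytic on $J$ for all $w$ in a subset of $G\cap\mathbb R$ of positive outer measure. Then $F$ extends holomorphically to a neighborhood of $G\times J$ in $\mathbb C^2$.*

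*Proof:* The Chebyshev coefficients $c_k(w)$ of $F(w,\cdot)$ on $J$ are holomorphic, and locally bounded uniformly in $k$. By Bernstein's criterion, a continuous function is analytic on $J$ exactly when its Chebyshev coefficients decay exponentially. So there are an integer $j$ and a compact set $E\subset G\cap\mathbb R$ of positive measure on which $|c_k|\le je^{-k/j}$ for all $k$.

Let $G'$ be a relatively compact subdomain of $G$ containing $E$. As $E$ has positive capacity, its harmonic measure in $G'\setminus E$ is bounded below on compact subsets of $G'$. Applied to $\log|c_k|$, the two-constants theorem gives exponential decay of $c_k$, uniformly on each such subset. The Chebyshev series therefore converges locally uniformly on a neighborhood of $G\times J$. ∎

## Appendix B

The following gap theorem is in the spirit of Hadamard's theorem on lacunary series. Its proof is an argument of Phragmén–Lindelöf type.

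**Lemma 12** *Let $\tau>0$ and $0<x_1<x_2$. For $\zeta=x+iy$ put $t_k=\tau e^{k\zeta}$ and $T_K=t_1+\dots+t_K$, and let $\Omega_K$ be given by (21). There is no sequence of functions $\Psi_K$, continuous on $\Omega_K$ and holomorphic in its interior, such that uniformly for large $K$:*

*(a) $\Psi_K=O(1)$ on $\Omega_K$;*

*(b) $\log|\Psi_{K+1}-\Psi_K|\le-\operatorname{Re}(2T_K+t_{K+1})+O(K)$ on $\Omega_{K+1}$;*

*(c) $\log|\Psi_K|=-2T_K-t_{K+1}+O(K)$ on $[x_1,x_2]$.*

*Proof:* Suppose that such a sequence exists. We write $h_K\preceq0$ on a family of sets if, for each compact subinterval of $(x_1,x_2)$, there is $\eta>0$ such that

$$h_K(\zeta)\le e^{K(x-\eta)}$$

for all large $K$ and all points of the $K$-th set with $x$ in that subinterval. This property is preserved by sums, by positive constant factors, and by adding $O(K)$. By (21), $\operatorname{Re}t_k\ge0$ on $\Omega_K$ for $1\le k\le K$, and $\operatorname{Re}t_K\preceq0$ on the lines $|y|=y_K$.

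**Step 1.** *Let $h_K$ be subharmonic, with $h_K\le Ce^{Kx}$ on $\Omega_K$. If $h_K\preceq0$ on the three lines $y=0$ and $y=\pm y_K$, then $h_K\preceq0$ on $\Omega_K$.*

Fix a compact subinterval, and let $\eta$ belong to a slightly larger one. For a point $x+iy$ with $y>0$, consider the rectangle $[x-\eta',x+\eta']\times[0,y_K]$, with a small fixed $\eta'\le\eta/2$. On its horizontal sides $h_K\le e^{K(x-\eta')}$, and on its vertical sides $h_K\le Ce^{K(x+\eta')}$.

Seen from $x+iy$, the vertical sides have harmonic measure at most $Ce^{-\pi\eta'/y_K}\le Ce^{-2K\eta'}$. Thus $h_K(x+iy)\le Ce^{K(x-\eta')}$. The case $y<0$ is the same.

**Step 2.** We show that

$$\log|\Psi_K|+\gamma\operatorname{Re}T_K\preceq0\qquad\text{on }|y|=y_K \tag{25}$$

holds with $\gamma=2$. By (a), it holds with $\gamma=0$. Assume it for some $\gamma\in[0,2]$. By (c) and step 1,

$$\log|\Psi_K|+\operatorname{Re}(\gamma T_K+t_K)\preceq0\qquad\text{on }\Omega_K. \tag{26}$$

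On the line $y=y_{K+1}$, put $\alpha=\pi/2-Ky$. Then $y\le\alpha\le\pi/2$, and for $0\le j<K$,

$$\cos\big((K-j)y\big)=\sin(\alpha+jy)\le(j+1)\alpha\le\frac\pi2(j+1)\cos Ky.$$

Summing with the weights $\tau e^{(K-j)x}$, we find on both lines $|y|=y_{K+1}$ that

$$\operatorname{Re}t_K\ge c_0\operatorname{Re}T_K,\qquad c_0:=\frac2\pi(1-e^{-x_1})^2.$$

So (26) gives $\log|\Psi_K|+(\gamma+c_0)\operatorname{Re}T_K\preceq0$ on these lines. Combine this with (b) and with $\operatorname{Re}t_{K+1}\preceq0$. The result is (25) for the sequence $\Psi_{K+1}$, with $\gamma$ replaced by $\min(2,\gamma+c_0)$. After finitely many repetitions we reach $\gamma=2$.

**Step 3.** Put

$$h_K:=\log|\Psi_K|+\operatorname{Re}(2T_K+t_{K+1}).$$

On the lines $|y|=y_K$ we have $\pi/2+1/K\le(K+1)|y|\le\pi$ for large $K$. Hence $\operatorname{Re}t_{K+1}\le-\tau e^{Kx}/(2K)$ there. By step 2, over every compact subinterval and for large $K$,

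$$h_K\le-\frac{\tau e^{Kx}}{3K}\qquad\text{on }|y|=y_K. \tag{27}$$

By (c), $h_K=O(K)$ on the real line. So step 1 gives $h_K\preceq0$ on $\Omega_K$.

Let $x=(x_1+x_2)/2$, and consider the square with center $x$ and side $2y_K$. Seen from the center, its horizontal sides have harmonic measure $1/2$. Use (27) on these sides, and $h_K\preceq0$ on the vertical sides. Since $Ky_K\le\pi/2$, we obtain

$$h_K(x)\le-\frac{c\,e^{Kx}}K+Ce^{K(x-\eta)}$$

with $c,\eta>0$. This contradicts $h_K(x)=O(K)$. ∎
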